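# Sharp Asymptotic Control of Restless Bandits that Drive Their Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $N$ finite-state restless bandits whose environment is a set of parallel queues that the bandits themselves serve. The queues are observed and move $N$ times faster than a bandit. We assume that the fluid linear program is nondegenerate, with binding capacity constraints and irreducible optimal actions, and that an empty queue is wasteful.

Under these assumptions the optimal long-run cost exceeds the fluid bound by $O(\sqrt N)$. This order is exact if a linear system attached to the program has a zero in the open right half-plane. If all its zeros lie in the open left half-plane and it has a relative degree $r$, the excess is asymptotic to
$$\kappa\,N^{\frac r{2r+1}}\Big(\frac{\log N}{2r+1}\Big)^{\frac{r+1}{2r+1}}.$$
Here $\kappa$ is the value of a deterministic differential game, explicit for a single queue. Neither indexability nor a global attractor is required. We also prove that every non-idling priority policy has excess at least $N^{5/12-o(1)}$, however its ordering depends on the queue lengths. With stable zeros and $r\le2$, no such index policy therefore has the optimal order.

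## 1 Introduction

In many systems the controlled units create the conditions under which they work. Servers that are started, wear out and are repaired determine the backlog of jobs, and the backlog determines which servers are worth starting. The backlog reacts at once to a change in capacity, whereas capacity reacts slowly to a decision.

Restless bandits [20] model such units as controlled Markov chains that share an activation budget. Duran and Verloop [5] placed them in a rapidly varying exogenous environment. Under indexability and a global attractor property, they proved that an averaged Whittle index policy is asymptotically optimal among policies that neither observe nor learn the environment. They left open the case where the environment depends on the bandits, naming a queue served by them as an example. They also suggested that environment-dependent indices should perform well when the environment is observed.

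We treat that example, with any number of queues. A linear program gives the leading term $Nv^*$ of the cost, but ignores the queue lengths. How to react to the environment is decided by the next term. The usual square-root rule keeps spare capacity and queues of order $\sqrt N$. Under Condition 4.1 below, we show when this can be beaten and by how much.

- Our *first main contribution* (Theorem 4.4) is the asymptotics of the optimal excess cost, including the constant, when the linearized system has stable zeros and a relative degree $r$. For $r=1$ the order is $N^{1/3}(\log N)^{2/3}$. The lower bound covers all history-dependent policies, and we construct policies that attain it.
- Our *second main contribution* (same theorem) is that one zero with positive real part makes order $\sqrt N$ unavoidable. Both cases arise in elementary server models.
- Our *third main contribution* (Theorem 6.1) is a lower bound for all non-idling environment-dependent priority policies. With stable zeros and $r\le2$, their excess is larger than the optimal one by a power of $N$.

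Section 2 discusses related work and Section 3 describes the model. Section 4 states the main theorem and the lower bounds, and Section 5 constructs the policy. Section 6 treats priority policies and Section 7 gives examples. Lemmas are proved in the Appendix.

## 2 Related work

Without an environment, asymptotic optimality of index and priority policies goes back to [18, 19]. Exponentially small gaps are obtained in [6, 10], and a gap $O(1/N)$ per bandit for weakly coupled problems in [11]. Hong, Xie, Chen and Wang [10] also show that local instability can force a total gap of order $\sqrt N$ to the fluid bound. Our Lemma 4.6 is the counterpart of that result, with zeros in place of eigenvalues. Our recovery policy adapts the align-and-steer idea of Yan [21]; see also [8].

Exogenous environments are considered in [3, 4, 5]. Mean-field limits with a fast population-dependent environment, under a fixed policy, are derived in [2].

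The closest work on beating the square-root rule is that of Stolyar and Wang [17]. For an inventory system with exponential lead times, they prove that feedback achieves cost $o(\sqrt N)$ at demand rate $N$, without a rate or a matching lower bound. A related scheme for inviting agents is analysed on the diffusion scale in [15]. A cube root appears in dynamic pricing of a queue [12], where the control acts instantly and has a locally quadratic cost. Here it acts with inertia, and is free but bounded.

We borrow three further ideas. Right half-plane zeros limit the accuracy of linear regulators [14]. Unreliable production systems are controlled around a hedging point [13]. Risk-sensitive control of queues on the moderate deviation scale leads to differential games [1]. In our problem a game arises for an ordinary expected cost.

## 3 Model description

There are $N$ bandits, of which $\gamma_kN$ belong to class $k=1,\dots,K$. The classes have disjoint finite state spaces $\mathcal S_k$, with $J$ states in total. Let $X_j(t)$ be the number of bandits in state $j$.

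Each bandit is passive ($a=0$) or active ($a=1$), and at most $\alpha N$ are active at any time. The *allocation* $W(t)$ consists of the numbers $W_{j,a}$ of bandits in state $j$ under action $a$, together with the slack $W_0=\alpha N-\sum_jW_{j,1}\ge0$. For a vector $w$ with the same indices, put $x(w)_j=w_{j,0}+w_{j,1}$.

The environment $D(t)\in\mathbb Z_+^m$ is a vector of queue lengths. Queue $l$ has Poisson arrivals of rate $N\lambda_l>0$. A bandit in state $j$ adds $S_{lj}\ge0$ to its service rate. A nonempty queue $l$ thus loses a job at rate $(SX)_l$, unless its service has been switched off. The *unused capacity* $I_l(t)$ equals $(SX)_l$ if the queue is empty or switched off, and $0$ otherwise.

In environment $d$, a bandit in state $j$ under action $a$ moves to state $i$ of its class at rate $q^{(d)}(i|j,a)$ and incurs cost at rate $c^{(d)}(j,a)$. Diagonal rates make the rows sum to zero. These data depend on $d$ only through the set of empty queues. They equal nominal values $q(i|j,a)$ and $c(j,a)$ unless $S_{lj}>0$ for some empty queue $l$. For instance, a server without work may wear more slowly. Each job in queue $l$ costs $h_l>0$ per unit time.

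A policy $\pi$ observes $X$ and $D$. It may use the whole history, randomize, and act at any time. For an arbitrary fixed initial state, $V_+^{N,\pi}$ and $V_-^{N,\pi}$ are the limit superior and limit inferior, as $T\to\infty$, of
$$\frac1T\,\mathbb E\int_0^T\Big(\sum_{j,a}c^{(D(t))}(j,a)W_{j,a}(t)+h\cdot D(t)\Big)dt .$$
Slowing time by a factor $N$ gives the time scales of [5]. Our costs are totals rather than costs per bandit.

We write $|\cdot|$ for the maximum norm, and $c,C$ for positive constants independent of $N$. Vector inequalities are coordinatewise. The martingale parts of $X$ and $D$ are denoted by $M^X$ and $M$.

## 4 Rapidly varying queues

### 4.1 Fluid control problem

Put $(Fw)_i=\sum_{j,a}w_{j,a}q(i|j,a)$ and consider
$$(LP)\qquad v^*=\min_{w\ge0}\sum_{j,a}c(j,a)w_{j,a}$$
subject to
$$Fw=0,\qquad\sum_{j\in\mathcal S_k}x(w)_j=\gamma_k,\qquad w_0+\sum_jw_{j,1}=\alpha,\qquad Sx(w)\ge\lambda .$$
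Let $w^*$ be optimal and $x^*=x(w^*)$. Call a coordinate *basic* if $w^*$ is positive there. Given multipliers $f,\eta,\rho_0,\theta$, the reduced cost of the slack is $\rho_0$, and that of $(j,a)$ with $j\in\mathcal S_k$ is
$$\rho_{j,a}=c(j,a)+\sum_iq(i|j,a)f_i-\eta_k+\rho_0a-\sum_l\theta_lS_{lj}.$$
Let $E$ be the space of vectors in $\mathbb R^J$ that sum to zero over each class. Let $\mathcal T$ be the space of $w$ supported on basic coordinates with $x(w)\in E$ and $w_0+\sum_jw_{j,1}=0$. The following is assumed throughout.

**Condition 4.1** *The program is feasible, and:*

*a) $Sx^*=\lambda$, and there are multipliers with $\theta>0$ for which $\rho$ is zero on basic coordinates and positive on the others.*

*b) The map $w\mapsto(Fw,Sx(w))$ is a bijection from $\mathcal T$ to $E\times\mathbb R^m$.*

*c) $x^*>0$, and each $\mathcal S_k$ is irreducible under the rates $\sum_aw^*_{j,a}q(i|j,a)$.*

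*d) Whenever the right-hand side is positive,*
$$b^{(d)}_{j,a}:=(c-c^{(d)})(j,a)+\sum_i(q-q^{(d)})(i|j,a)f_i<\sum_{l:\,d_l=0}\theta_lS_{lj}.$$

Items a) and b) express primal and dual nondegeneracy with binding capacity. Item d) says that a bandit without work saves less than the value of the lost service. It holds automatically if rates and costs do not depend on $d$.

Write $z=X-Nx^*$, and let $\Delta$ be the sum of the nonbasic coordinates of $W$. Define the *regret rate*
$$R=\rho\cdot W+\theta\cdot I-\sum_{j,a}b^{(D)}_{j,a}W_{j,a}+h\cdot D .$$
By a) and d),
$$h\cdot D+c(\Delta+|I|)\le R\le h\cdot D+C(\Delta+|I|).\tag{1}$$
The *excess cost* of $\pi$ is $\Gamma_\pm^{N,\pi}=V_\pm^{N,\pi}-Nv^*$.

**Lemma 4.2** *$\Gamma_+^{N,\pi}$ and $\Gamma_-^{N,\pi}$ are the upper and lower long-run averages of $\mathbb ER$. Suppose $\bar\Gamma:=\Gamma_-^{N,\pi}+1<\infty$. There is a horizon $T$ such that an independent time $t$, uniform on $[0,T]$, satisfies*
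$$\mathbb ER(t+v)\le\bar\Gamma\quad(0\le v\le1),\qquad|\mathbb EW(t)-Nw^*|\le C\bar\Gamma,\qquad\mathbb E|Sz(t)|^2\le CN\bar\Gamma .$$
*Given finitely many functions of $(X,D)$ of at most linear growth, we may also require their expected drifts at time $t$ to lie in $[-1,1]$.*

### 4.2 Zeros, relative degree and a game

By b), $\dim\mathcal T=\dim E+m$. Hence the slack is basic or some state has both actions basic, since otherwise $x$ would be injective on $\mathcal T$. As $x^*>0$, it follows that $x:\mathcal T\to E$ is onto. Choose a linear right inverse $H$, and a linear bijection $G$ from $\mathbb R^m$ to the kernel. Every allocation can be written as
$$W=Nw^*+Hz+GU+O(\Delta),\qquad\text{so that}\qquad FW=Az+BU+O(\Delta),\tag{2}$$
where $A=FH$ and $B=FG$. The vector $U\in\mathbb R^m$ collects the decisions that carry no reduced cost.

**Definition 4.3** *A number $\zeta\in\mathbb C$ is a* zero *if $Fw=\zeta x(w)$ and $Sx(w)=0$ for some nonzero $w$ in the complexification of $\mathcal T$. The zeros are* stable *if all have negative real part. The system has* relative degree *$r\ge1$ if $SA^{k-1}B=0$ for $1\le k<r$ and $SA^{r-1}B$ is invertible.*

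Another choice of $H$ changes $A$ by a map into the range of $B$, which leaves $S,\dots,SA^{r-1}$ unchanged. For $m=1$ a relative degree always exists. Otherwise, with $\mathcal V$ the span of the vectors $A^kB$, the map in b) would send $H\mathcal V\oplus G\mathbb R$ into the smaller space $\mathcal V\times\{0\}$.

When the relative degree is $r$, normalize $G$ so that $SA^{r-1}B=-\mathrm{Id}$, and put $\xi_k=-SA^{k-1}z$. The drift of $z$ is $FW+O(|I|)$. Therefore
$$\begin{aligned}
D&\text{ has drift }\xi_1+I,\\
\xi_k&\text{ has drift }\xi_{k+1}+O(\Delta+|I|)\quad(k<r),\\
\xi_r&\text{ has drift }-SA^{r-1}FW+O(|I|)=U-SA^rz+O(\Delta+|I|).
\end{aligned}\tag{3}$$
The free decisions thus act on the $(r+1)$th derivative of the queues. After division by $N$, their range at $z=0$ is
$$\mathcal U=\{u\in\mathbb R^m:w^*+Gu\ge0\},$$
a bounded polytope with $0$ in its interior.

**The game.** Nature chooses an absolutely continuous path $g:[0,\infty)\to\mathbb R^m$ with $g(0)=0$ and
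$$\mathcal I(g):=\sum_l\int_0^\infty\frac{\dot g_l(s)^2}{4\lambda_l}\,ds\le1 .$$
A *strategy* assigns to each such $g$ a measurable $\mathcal U$-valued control $u[g]$. It must be nonanticipating: if $g=g'$ on $[0,s]$, then $u[g]=u[g']$ a.e. on $[0,s]$. Put $P_u(s)=\int_0^s\frac{(s-v)^r}{r!}u(v)\,dv$. A vector $\ell$ is *safe* if some strategy ensures
$$\ell+g(s)+P_{u[g]}(s)\ge0\qquad\text{for all }g\text{ and all }s\ge0 .$$
The value of the game is
$$\kappa=\inf\{h\cdot\ell:\ell\text{ is safe}\}.$$

By Cauchy–Schwarz, the least possible value of $g_l(s)$ is $-2\sqrt{\lambda_ls}$. Let $\beta_l=\max_{u\in\mathcal U}u_l$ and
$$k_r(\lambda,\beta)=\max_{s\ge0}\Big(2\sqrt{\lambda s}-\frac{\beta s^{r+1}}{(r+1)!}\Big)=\frac{2r+1}{r+1}\Big(\frac{r!\,\lambda^{r+1}}\beta\Big)^{\frac1{2r+1}}.$$
Considering one queue at a time for the lower bound, and constant controls for the upper bound, gives
$$\sum_lh_lk_r(\lambda_l,\beta_l)\le\kappa\le\inf_{u\in\mathcal U,\ u>0}\sum_lh_lk_r(\lambda_l,u_l).\tag{4}$$
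So $0<\kappa<\infty$. The bounds agree if $(\beta_1,\dots,\beta_m)\in\mathcal U$, and in particular if $m=1$.

### 4.3 Asymptotic optimality

Define
$$\Lambda=\frac{\log N}{2r+1},\qquad\tau=\Big(\frac\Lambda N\Big)^{\frac1{2r+1}},\qquad L=N\tau^{r+1}=\sqrt{N\tau\Lambda}=N^{\frac r{2r+1}}\Lambda^{\frac{r+1}{2r+1}}.$$
These scales have a simple heuristic meaning. In time $\tau$ the free decisions can move a queue by about $L$. Noise does the same with a probability that is exponentially small in $\Lambda$. A queue that runs empty wastes capacity of order $L$, which is affordable in a fraction $\tau\approx e^{-\Lambda}$ of the intervals of length $\tau$.

Let $\Gamma_N$ denote either $\inf_\pi\Gamma_+^{N,\pi}$ or $\inf_\pi\Gamma_-^{N,\pi}$.

**Theorem 4.4** *Assume Condition 4.1.*

1. *$0\le\Gamma_N\le C\sqrt N$ for large $N$.*
2. *If some zero has positive real part, then $\Gamma_N\ge c\sqrt N$ for large $N$.*
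3. *If the zeros are stable and the system has relative degree $r$, then $\Gamma_N/L\to\kappa$. For a single queue, $\kappa=h\,k_r(\lambda,\beta)$.*

Part 1 follows from Lemmas 4.2 and 5.1, part 2 is Lemma 4.6, and part 3 combines Propositions 4.5 and 5.3 with (4). We begin with the lower bounds. The first extracts a strategy for the game from an arbitrary sequence of policies.

**Proposition 4.5** *If the system has relative degree $r$, then $\liminf_N\Gamma_-^{N,\pi_N}/L\ge\kappa$ for all policies $\pi_N$.*

**Proof.** Pass to a subsequence attaining the limit inferior, which we may assume finite. Take $t$ from Lemma 4.2, so that $\bar\Gamma=O(L)$. Fix $g$ with $\mathcal I(g)\le1$.

*Step 1: change of measure.* Generate departures from queue $l$ by a unit Poisson measure on $\mathbb R_+^2$. A point $(v,y)$ causes a departure if the queue is being served and $y\le(SX(v-))_l$.

Obtain $\dot g^N$ by clipping each coordinate of $\dot g$ to $[-\Lambda,\Lambda]$ and multiplying by $1-\Lambda^{-1/4}$. At time $t+s\tau$, $s\ge0$, put $a_l=\tau^r\dot g_l^N(s)/(2\lambda_l)$. Multiply the arrival intensity of queue $l$ by $1+a_l$, and the intensity of its service points with $y\le N\lambda_l$ by $1-a_l$. The policy and the bandits' clocks are unchanged. Call the new law $\mathbb P^g$.

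Fix $s_0$, and let $Z$ be the likelihood ratio up to time $t+s_0\tau$. Under $\mathbb P^g$, the variance of $\log Z$ is $O(\Lambda)$ and its mean is
$$\sum_l\int_t^{t+s_0\tau}N\lambda_l\big(a_l^2+O(a_l^4)\big)dv\le\Lambda(1-\Lambda^{-1/4})^2+o(1).$$
Hence $\mathcal A=\{\log Z\le\Lambda-\Lambda^{3/4}\}$ has $\mathbb P^g$-probability $1-o(1)$. It is independent of the history up to $t$. Since $\tau e^\Lambda\le\Lambda$,
$$\mathbb E^g\Big[\mathbf 1_{\mathcal A}\int_t^{t+s_0\tau}R\,dv\Big]\le e^{\Lambda-\Lambda^{3/4}}s_0\tau\bar\Gamma=o(L).\tag{5}$$

*Step 2: the queues after time $t$.* Integrating (3) gives, for $s\le s_0$,
$$\begin{aligned}
0\le D(t+s\tau)={}&D(t)+\sum_{k=1}^r\xi_k(t)\frac{(s\tau)^k}{k!}+M(t+s\tau)-M(t)\\
&-L\int_0^s\frac{(s-v)^r}{r!}SA^{r-1}F\,\frac{W(t+v\tau)}N\,dv+\mathcal E .
\end{aligned}\tag{6}$$
Here $|\mathcal E|$ is at most $C\int_t^{t+s_0\tau}R$ plus $C\tau$ times the oscillation of $M^X$ on that interval. Since $M^X$ remains a martingale under $\mathbb P^g$, (5) gives $\mathbb E^g[\mathbf 1_{\mathcal A}|\mathcal E|]=o(L)$.

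Under $\mathbb P^g$, the process $M_l$ has drift $a_l(2N\lambda_l+O(|\xi_1|+I_l))$. The remaining martingale has variance $O(N\tau)=o(L^2)$. On the interval considered, Lemma 4.2 gives $\mathbb E^g|\xi_1|=O(\sqrt{NL}+N\tau)=o(N/\Lambda)$. Together with (5), this yields
$$\mathbb E^g\big[\mathbf 1_{\mathcal A}(M(t+s\tau)-M(t))\big]=Lg(s)+o(L).$$

Multiply (6) by $\mathbf 1_{\mathcal A}$ and take expectations. The terms at time $t$ are independent of $\mathcal A$, and $\mathbb E\xi_k(t)=O(L)$. The integral term is deterministically $O(L)$, so removing its indicator costs $o(L)$. With $w^N[g](v)=\mathbb E^gW(t+v\tau)/N$, we obtain
$$\frac{\mathbb ED(t)}L+g(s)-\int_0^s\frac{(s-v)^r}{r!}SA^{r-1}Fw^N[g](v)\,dv\ge-o(1).\tag{7}$$

*Step 3: the limit.* The value $w^N[g](v)$ depends on $g$ only through its restriction to $[0,v]$. Fix one free ultrafilter on the subsequence. Along it, let $\ell=\lim\mathbb ED(t)/L$, and for every $g$ let $w[g]$ be the weak-$*$ limit of the bounded functions $w^N[g]$. Then $w[\cdot]$ is nonanticipating and nonnegative, and satisfies the budget equation.

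By (5) and $\mathbb P^g(\mathcal A)\to1$, the nonbasic coordinates of $w[g]$ vanish. Also $x(w[g])=x^*$, because $\mathbb E^gz(t+v\tau)=O(L+N\tau)=o(N)$. Thus $w[g]=w^*+Gu[g]$ for a strategy $u$, and (7) shows that $\ell$ is safe. Finally, $h\cdot\mathbb ED(t)\le\bar\Gamma$ by (1). □

**Lemma 4.6** *If some zero has positive real part, then $\Gamma_-^{N,\pi}\ge c\sqrt N$ for all $\pi$ and all large $N$.*

## 5 An asymptotically optimal policy

Switch off the service of any queue that holds at most one job. After a finite time no queue is empty again, and $D-\mathbf 1$ evolves as the non-idling system with nominal rates and costs. This adds only $\sum_lh_l$ to the cost. In this section we therefore assume nominal data and serve every nonempty queue.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. The policy alternates between recovery phases and regulation phases.

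### 5.1 Recovery

**Lemma 5.1** *For large $N$ there are a stationary policy and a function $\Psi$ of the state, comparable up to constants with $\sqrt N+|z|+|D|$, such that $W=Nw^*+O(\Psi)$ and the drift of $\Psi^2$ is at most*
$$-\sqrt N\,\Psi+CN\,\mathbf 1\{\Psi\le C_*\sqrt N\}.$$

Under this policy the long-run mean of $\Psi$, and hence the excess cost, is $O(\sqrt N)$. Moreover $R\le C\sqrt N\Psi$. So the set $\{\Psi\le C_*\sqrt N\}$ is reached with expected total regret at most $C\Psi(0)^2$. A recovery phase uses this policy until that set is reached.

### 5.2 Tracking a plan

From now on the zeros are stable and the relative degree is $r$. Measure time from the start of a regulation phase, so that $|z(0)|+|D(0)|\le C\sqrt N$.

A *plan* is an adapted process $\Pi$ in $\mathbb R^m$ with absolutely continuous $r$th derivative and $\Pi^{(k)}(0)=0$ for $0\le k\le r$. Define the errors $e_0=\int_0^t\xi_1\,dv-\Pi$ and $e_k=\xi_k-\Pi^{(k)}$ for $1\le k\le r$. To *track* $\Pi$, compute
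$$U=SA^rz+\Pi^{(r+1)}-\sum_{k=0}^r\binom{r+1}k\tau^{k-r-1}e_k,\qquad\widetilde W=Nw^*+Hz+GU,\tag{8}$$
and activate $\lfloor\widetilde W_{j,1}\rfloor$ bandits in state $j$. This is feasible as long as $\widetilde W\ge0$, and then $\Delta=O(1)$.

**Lemma 5.2** *Suppose that tracking is feasible before time $t$, and that up to $t$ the increments of $M^X$ over intervals of length at most $1$ are bounded by $\sqrt N\log N$. Then $e_k=o(L\tau^{-k})$ on $[0,t]$ for $0\le k\le r$. If also $\Pi^{(k)}=o(N)$ there for $1\le k\le r$, then $z=o(N)$ and $U=\Pi^{(r+1)}+o(N)$. The estimates are uniform in $t$.*

### 5.3 The plan

The plan holds the queues near a safe level and cancels ordinary noise gently. When the noise becomes unusual, it raises an alarm and plays the game.

Fix a safe $\ell$ and $\delta\in(0,1)$. Stretching both space and time by $1+\delta$ gives a strategy $u$, with values in $(1+\delta)^{-r}\mathcal U$, such that
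$$(1+\delta)\ell+g+P_{u[g]}\ge0\qquad\text{whenever }\mathcal I(g)\le1+\delta .\tag{9}$$
Choose $\delta'>0$ with $(1+\delta)^{-r}\mathcal U+[-3\delta',3\delta']^m\subset\mathcal U$, and put $\ell'=(1+\delta)\ell+5\delta\mathbf 1$.

We next choose a small $\varepsilon$ and put $T=\varepsilon^{-1/3}$. We then choose a small mesh $b$, a large $T'\ge T^2+2$, and finally a large $N$. Constants $C$ do not depend on $\varepsilon,b,T'$, but those in $O(\cdot)$ may.

**Alarms.** Let $Y(t)=\int_0^tI\,dv$ and
$$\widehat M(t)=\int_0^t\chi\Big(\frac{\varepsilon(t-v)}\tau\Big)dM(v),\qquad\widehat Y(t)=\int_0^t\chi\Big(\frac{\varepsilon(t-v)}\tau\Big)dY(v)\ge0 .$$
The first alarm $t_1$ is the first time at which $\min_l\widehat M_l\le-\delta L$. The alarm $t_{i+1}$ is the first such time at or after $t_i+T'\tau$.

**Observed path.** Put $m_i(s)=(M(t_i+s\tau)-M(t_i))/L$, and $y_n=m_i(nb)-m_i((n-1)b)$ for $1\le n\le T/b$. Define a piecewise linear path $g_i$ that vanishes on $[0,b]$. Its increment on $[nb,(n+1)b]$ is $y_n$, with each coordinate rounded towards zero to a multiple of $b^2$. The path stays constant after the last piece, or from the first piece that would make $\mathcal I(g_i)>1+\delta$.

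Each piece is known when it starts, and there are countably many possible paths. Hence $u[g_i]$ can be applied in an adapted way. Call alarm $i$ *bad* if
$$\sum_{n,l}\frac{y_{n,l}^2}{4\lambda_lb}>1+\delta .$$

**Response.** Let $P_i=P_{u[g_i]}$. Since $|g_i|\le C\sqrt T$, (9) gives $P_i\ge-C\sqrt T$ at all times. Let the scalar function $\varphi$ solve $\varphi^{(r+1)}=\delta'\mathbf 1_{[0,T]}$ with zero initial data. The response to alarm $i$ is
$$\varphi_i(s)=\chi\Big(\frac{3\log s}{\log T'}\Big)P_i(s)+\chi\Big(\frac s{T'}\Big)\varphi(s)\mathbf 1\quad(s>0),\qquad\varphi_i(s)=0\quad(s\le0).$$
It is bounded, vanishes after $3T'$, and satisfies
$$\begin{aligned}
&\varphi_i\ge P_i\text{ on }[0,T],&&\varphi_i\ge\varphi(T)-C\sqrt T\text{ on }[T,2T'],\\
&\varphi_i\ge-C\sqrt T\text{ everywhere},\qquad&&\varphi_i\ge0\text{ on }[T',\infty).
\end{aligned}\tag{10}$$
Since alarms are at least $T'\tau$ apart, only the latest response can be negative.

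The plan is
$$\Pi(t)=(1-\chi(t))(L\ell'-D(0))-(M-\widehat M)(t)-(Y-\widehat Y)(t)+L\sum_i\varphi_i\Big(\frac{t-t_i}\tau\Big).$$
By (3), tracking it gives
$$D(t)=\chi(t)D(0)+(1-\chi(t))L\ell'+\widehat M(t)+\widehat Y(t)+L\sum_i\varphi_i\Big(\frac{t-t_i}\tau\Big)+e_0(t).\tag{11}$$

The regulation phase ends at the first time $\sigma$ at which $t=N^2$, tracking is infeasible, the bound on $M^X$ in Lemma 5.2 fails, or the following bound fails for one of $a\in\{2b,3/\varepsilon\}$:
$$|M(v)-M(v')|\le C_0\sqrt a\,L\qquad\text{for all }v,v'\le t\text{ with }|v-v'|\le a\tau .\tag{12}$$

**Proposition 5.3** *With suitable parameters, the alternating policy satisfies $\limsup_N\Gamma_+^{N,\pi}/L\le h\cdot\ell'$.*

Letting $\delta\downarrow0$ and minimizing over $\ell$ then completes the proof of Theorem 4.4.

**Proof.** We use the following inequality [7, Lemma 2.1]. A martingale started at zero, with jumps bounded by $j$ and predictable variation at most $v$, reaches level $x>0$ with probability at most
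$$\exp\big(-x^2/(2v+2jx)\big).\tag{13}$$
All jump rates are $O(N)$. By (13) and a union bound over at most $N^3$ intervals, the two noise bounds hold up to time $N^2$ with probability $1-o(1)$. This requires only that $C_0$ be large in terms of the model.

*Step 1: tracking stays feasible while the noise bounds hold.* Integration by parts and (12) give
$$|\widehat M|\le C\varepsilon^{-1/2}L,\qquad|(M-\widehat M)^{(k)}|\le C\varepsilon^{k-1/2}L\tau^{-k}\quad(1\le k\le r+1).\tag{14}$$
If $D_l(t)=0$, then (10), (11), (14) and $e_0=o(L)$ imply $\widehat Y_l(t)\le C\varepsilon^{-1/2}L$. The quantity $\widehat Y_l(t)$ dominates the increase of $Y_l$ over the preceding $2\tau/\varepsilon$ time units. Since $Y_l$ is continuous and increases only when $D_l=0$,
$$Y\text{ increases by at most }C\varepsilon^{-1/2}L\text{ on any interval of length }3\tau/\varepsilon .\tag{15}$$
Thus (14) also holds for $Y$, and $\Pi^{(k)}=O(\sqrt N+L\tau^{-k})=o(N)$ for $1\le k\le r$.

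Now consider $\Pi^{(r+1)}$. For $k\ge1$, the $k$th derivative of $\chi(3\log s/\log T')$ is at most $Cs^{-k}/\log T'$ in absolute value, while $|P_i^{(r+1-k)}|\le Cs^k$. The $(r+1)$th derivative of the first term of $\varphi_i$ is therefore within $C/\log T'$ of the convex set $(1+\delta)^{-r}\mathcal U$. It vanishes after $T'$. That of the second term equals $\delta'\mathbf 1$ on $[0,T]$, is bounded by $CT/T'$ on $[2T',3T']$, and vanishes elsewhere. Using the spacing of the alarms, we get
$$\Pi^{(r+1)}/N\in(1+\delta)^{-r}\mathcal U+[-2\delta',2\delta']^m$$
for small $\varepsilon$ and large $T'$ and $N$.

By Lemma 5.2, $z=o(N)$ and $U/N$ stays in a fixed compact subset of the interior of $\mathcal U$. The basic coordinates of $\widetilde W/N$ are then bounded away from zero, so infeasibility cannot be what ends the phase. Hence $\mathbb P(\sigma=N^2)=1-o(1)$.

*Step 2: queues empty only after a bad alarm.* From now on stop $M$ at $\sigma$. Let $3\le t<\sigma$, and call $(t-t_i)/\tau$ the age of alarm $i$. There are three cases.

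If no alarm has age in $[0,T')$, then $\widehat M(t)>-\delta L$ and all responses are nonnegative. So $D(t)>0$ by (11).

If some alarm has age in $[T,2T']$, the responses sum to at least $\varphi(T)-C\sqrt T$. As $\varphi(T)\ge\delta'\varepsilon^{-2/3}/(r+1)!$, this exceeds $|\widehat M|/L$ for small $\varepsilon$. Again $D(t)>0$.

Otherwise the latest alarm $i$ has age $s<T$, and either $i=1$ or $t_i>t_{i-1}+T'\tau$. Then $\widehat M(t_i)\ge-\delta L-1$. By (14),
$$\widehat M(t)-\widehat M(t_i)\ge L\big(m_i(s)-CT\sqrt\varepsilon\big)\ge L(m_i(s)-\delta).$$
If the alarm is not bad, $g_i$ has not been stopped early. By (12), $|m_i(s)-g_i(s)|\le C_0\sqrt{2b}+Tb\le2\delta$ for small $b$. Now (9)–(11) give $D(t)/L\ge\delta-o(1)>0$.

*Step 3: bad alarms are rare.* The vector $\bar y=(y_{n,l}/\sqrt{4\lambda_lb})$ has a dimension independent of $N$. So there is a fixed finite set of Euclidean unit vectors such that a bad alarm implies $v\cdot\bar y\ge\sqrt{1+\delta/2}$ for one vector $v$ in the set.

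The coordinates of $M$ are orthogonal martingales. Since $z=o(N)$, the predictable variation of $M_l$ grows at rate at most $(2\lambda_l+o(1))N$. Thus $v\cdot\bar y$ is the terminal value of a martingale with jumps $O(1/L)$ and predictable variation at most $(1+o(1))/(2\Lambda)$. By (13), given the history up to an alarm, that alarm is bad with probability at most $e^{-(1+\delta/4)\Lambda}=o(\tau)$.

*Step 4: regret of a regulation phase.* The first four time units contribute $O(N)$. Let $t\ge4$.

By Step 2, $Y$ increases on $[t,t+\tau]$ before $\sigma$ only if there is a bad alarm in $[t-T\tau,t+\tau]$. That interval contains at most one alarm. By Step 3 and (15), the expected increase is $o(L\tau)$. Unused capacity therefore costs $o(L)$ per unit time.

The oscillation of $M$ over an interval of length $O(\tau)$ has second moment $O(N\tau)=O(L^2/\Lambda)$. So $\mathbb E|\widehat M(t)|=o(L)$, and such an interval contains an alarm with probability $o(1)$. The responses and $\widehat Y$ in (11) are $O(L)$, and they vanish unless there was an alarm in the preceding $O(\tau)$ time units. Hence
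$$\mathbb E[h\cdot D(t);\,t<\sigma]\le(h\cdot\ell'+o(1))L .$$
By (1), the expected regret of the phase is at most $(h\cdot\ell'+o(1))LN^2$.

*Step 5: cycles.* At time $\sigma$ we have $\Psi=O(N)$ by (11), so the next recovery has expected regret $O(N^2)$. All estimates hold uniformly, conditionally on the history at the start of the regulation phase.

The regulation phases begun by a time $t$ have total length at most $t+N^2$, and each has conditional mean length $(1-o(1))N^2$. Their expected number is therefore at most $(1+o(1))(t/N^2+1)$. Multiply by the regret per cycle, let $t\to\infty$, and apply Lemma 4.2. □

## 6 Priority policies

We return to the general model. Call a stationary policy *$C_L$-Lipschitz* if it serves every nonempty queue and activates $y_j(X,D)$ bandits in state $j$, where
$$|y(X,d)-y(X',d)|\le C_L|X-X'|\qquad\text{for all }X,X',d .$$
This is the regularity condition of [5], with arbitrary dependence on the environment allowed.

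A priority policy has $y_j=\min\{X_j,(\lfloor\alpha N\rfloor-\sum_{i\succ j}X_i)^+\}$ on an ordered set of eligible states, and $y_j=0$ elsewhere. The eligible set and its order may depend on $d$ and $N$ in any way. Such a policy is $J$-Lipschitz if it is non-idling. This covers index policies whose index depends on the state of the bandit and on the environment.

**Theorem 6.1** *Assume Condition 4.1 and fix $C_L$. For large $N$, every $C_L$-Lipschitz policy satisfies*
$$\Gamma_-^{N,\pi}\ge c\,N^{5/12}(\log N)^{-1/3}.$$

Since $1/3<2/5<5/12$, these policies miss the optimal order when the zeros are stable and $r\le2$. The proof is an entropy balance. Arrivals spread out a concentrated queue-length distribution, and Lipschitz feedback cannot concentrate it again fast enough.

**Proof.** Put $\bar\Gamma=\Gamma_-^{N,\pi}+1$, and assume $\bar\Gamma\le N^{5/12}$. The occupation measures are tight along a sequence attaining the lower average. As the rates are bounded, there is a stationary law $p$ with $\mathbb E_pR\le\bar\Gamma$. As in Lemma 4.2, $\mathbb E_p|Sz|^2\le CN\bar\Gamma$. Therefore
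$$p(|Sz|\ge N^{3/4})\le C\bar\Gamma N^{-1/2}.\tag{16}$$

Write $\omega=(X,d)$ for states and $Q(\omega,\omega')$ for transition rates. Primes denote evaluation at $\omega'$. Put
$$\chi_0(\omega)=\chi(|Sz|/N^{3/4}),\qquad\epsilon=N^{-J-m-1},\qquad\phi=\log(1+p/\epsilon),\qquad\Phi=p-\epsilon\phi .$$
Then $0\le\phi\le C\log N$, $0\le\Phi\le p$, and
$$\Phi'-\Phi-p(\phi'-\phi)=\int_p^{p'}\frac{v-p}{v+\epsilon}\,dv\ge\frac{(p'-p)^2}{2(p+p'+\epsilon)} .$$
The stationary mean drift of $\chi_0\phi$ is zero. Consequently
$$\mathcal D:=\sum_{\omega,\omega'}Q\chi_0\frac{(p'-p)^2}{2(p+p'+\epsilon)}\le\sum_{\omega,\omega'}Q\chi_0(\Phi'-\Phi)+\sum_{\omega,\omega'}Qp\,|\chi_0'-\chi_0|\,\phi' .$$

One transition changes $\chi_0$ by at most $CN^{-3/4}$, and only if $|Sz|\ge N^{3/4}$. By (16), the last sum is at most $C\bar\Gamma N^{-1/4}\log N$. The first sum on the right equals
$$\sum_\omega\Phi(\omega)\sum_{\omega'}\big[\chi_0(\omega')Q(\omega',\omega)-\chi_0(\omega)Q(\omega,\omega')\big].$$
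Pair each incoming transition with the outgoing one of the same type.

- By the Lipschitz property, a bandit move $j\to i$ contributes at most $C+CN^{1/4}\mathbf 1\{|Sz|\ge N^{3/4}\}$ to the inner sum.
- Arrivals and departures at queue $l$ together contribute $\chi_0\,(Sz)_l\mathbf 1\{d_l=0\}$, which is at most $3N^{3/4}\mathbf 1\{d_l=0,\chi_0>0\}$. On this event $I_l\ge N\lambda_l/2$, so by (1) it has probability at most $C\bar\Gamma/N$.

It follows that
$$\mathcal D\le C(1+\bar\Gamma N^{-1/4}\log N).\tag{17}$$

By Markov's inequality and (16), there is an integer $n\le C\bar\Gamma$ such that $\mathcal B=\{\chi_0=1,\ |d|<n\}$ has mass at least $3/4$. Its translate by $n$ in the coordinate $d_1$ is disjoint from it, and so has mass at most $1/4$. By telescoping, the sum of $|p'-p|$ over arrivals to queue 1 from these two sets is at least $1/(2n)$.

The two sets contain at most $1/\epsilon$ states, so the corresponding sum of $p+p'+\epsilon$ is at most $3$. Cauchy–Schwarz gives $\mathcal D\ge cN/\bar\Gamma^2$. This is at least $cN^{1/6}$, so (17) forces $\bar\Gamma^3\ge cN^{5/4}/\log N$. □

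## 7 Examples

Both examples have one class, one queue, cost $c(j,a)=a$, and data independent of $d$. Each has a single state in which the action affects the rates. In that state both actions are basic, elsewhere only the passive action is, and the slack is basic. Condition 4.1 is then checked directly.

### 7.1 Starting idle servers

A server is off (state $0$), starting up (states $1,\dots,r-1$), or working at speed $1$ (state $r$). It moves from $0$ to $1$ at rate $\nu$ if it is active. Under either action, it completes each start-up stage at rate $\nu$ and falls from $r$ to $0$ at rate $\mu$. Assume $\lambda\mu/\nu<\alpha$ and $\lambda(1+r\mu/\nu)<1$.

Here $w^*_{0,1}=\lambda\mu/\nu$ and $\theta=\mu/\nu$. The relative degree is $r$, there are no zeros, and $\beta=\lambda\mu\nu^{r-1}$. For $r=1$, Theorem 4.4 reads
$$\Gamma_N\sim\frac h2\Big(\frac{3\lambda}\mu\Big)^{1/3}N^{1/3}(\log N)^{2/3}.$$

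### 7.2 Overhauling working servers

A server is new (speed $1$), worn (speed $s\in(0,1)$), or under repair (speed $0$). New servers wear at rate $\mu$, active worn servers enter repair at rate $1$, and repairs end at rate $\nu$. Overhauls raise long-run capacity exactly when $(1-s)\nu>s\mu$. Assume this, let $\alpha>0$, and take $\lambda$ slightly above $s$.

For $x\in E$ with $Sx=0$ we have $x_{\rm repair}=x_{\rm new}(1-s)/s$. The equation $\zeta x_{\rm new}=\nu x_{\rm repair}-\mu x_{\rm new}$ gives the zero
$$\zeta=\frac{(1-s)\nu}s-\mu>0 .$$
Hence $\Gamma_N=\Theta(\sqrt N)$. Capacity must fall before it can rise, and no policy improves on the square-root order.

## 8 Conclusions and future work

Under Condition 4.1, the cost of randomness for bandits that serve their own queues is governed by the zeros and the relative degree of one linear system. For a single queue, Theorem 4.4 gives the order in every case without zeros on the imaginary axis, and the constant whenever the zeros are stable.

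We have not determined the order when the rightmost zeros are purely imaginary, or when several queues have stable zeros but no common relative degree. The constant in the square-root case and the best exponent for priority policies also remain open. So do networks with routing, and bandits whose rates depend on the queue lengths beyond whether they are zero.

## Appendix

**Proof of Lemma 4.2.** By the definition of $\rho$ and complementary slackness, the cost rate plus the drift of $f\cdot X+\theta\cdot D$ equals $Nv^*+R$.

The function $\mathbb E|D(\cdot)|$ is $CN$-Lipschitz, so
$$\mathbb E|D(T)|\le2|D(0)|+C\Big(N\int_0^T\mathbb E|D|\,dv\Big)^{1/2}.$$
Thus $\mathbb E|D(T)|/T\to0$ along any sequence on which the average cost or the average regret is bounded. Along such a sequence, the average drift of any function of at most linear growth tends to zero. This proves the first claim.

Take $T+1$ far along a sequence attaining the lower average. This gives the bound on $R$ and the last claim. Applying the last claim to $X$ and $D$ gives $F\,\mathbb EW(t)=O(\bar\Gamma)$ and $S\,\mathbb Ez(t)=O(\bar\Gamma)$. Since $\mathbb EW(t)-Nw^*$ is within $O(\bar\Gamma)$ of $\mathcal T$, Condition 4.1 b) gives the second bound.

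Finally, $D\cdot Sz$ has drift $-Sz\cdot Sz+O(N(|I|+|D|))$. With (1), this gives the third bound. □

**Proof of Lemma 4.6.** Let $\zeta$ be a zero with $\operatorname{Re}\zeta>0$. The map $w\mapsto(Fw-\zeta x(w),Sx(w))$ is square and singular. So there are complex linear functionals $p$ on $E$ and $\nu$ on $\mathbb R^m$, not both zero, with
$$pFw-\nu Sx(w)=\zeta\,p\,x(w)\qquad\text{for all }w\in\mathcal T .$$
By (1) and (2), the complex process $\omega=pz+\nu D$ has drift $\zeta\omega+O(R)$. Its jumps are bounded.

Let $Q\le CN$ be the rate of its predictable quadratic variation. With $\mathbf e_j$ the unit vectors,
$$Q\ge N\sum_l\lambda_l|\nu_l|^2+\sum_{j,a}\sum_{i\ne j}W_{j,a}q(i|j,a)|p(\mathbf e_i-\mathbf e_j)|^2-C|I| .$$
At $W=Nw^*$ the first two terms total at least $cN$, by Condition 4.1 c). Lemma 4.2 therefore gives $\mathbb EQ(t)\ge cN-C\bar\Gamma$.

The function $\phi=(|\omega|^2+N)^{1/2}$ on $\mathbb C=\mathbb R^2$ has gradient of length at most $1$ and Hessian at least $N\phi^{-3}\,\mathrm{Id}$. Its drift is thus at least
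$$\operatorname{Re}\zeta\,\frac{|\omega|^2}\phi+\frac{cNQ}{\phi^3}-CR\ge\frac{c'Q}{\sqrt N}-CR .$$
For the last inequality, use the first term when $|\omega|\ge\sqrt N$ and the second otherwise. By Lemma 4.2 the expected drift at time $t$ is at most $1$. Hence $\bar\Gamma\ge c\sqrt N$. □

**Proof of Lemma 5.1.** *Steering towards a target.* Let $w\in w^*+\mathcal T$ be close to $w^*$ with $Fw=0$, and put $z'=X-Nx(w)$. For $j\in\mathcal S_k$ define
$$\mu_k=\max_{i\in\mathcal S_k}\frac{-z'_i}{x(w)_i}\in[0,N],\qquad n_j=z'_j+\mu_kx(w)_j\ge0,\qquad\alpha_k=\frac1{\gamma_k}\sum_{i\in\mathcal S_k}w_{i,1}.$$
Activate $\lfloor(N-\mu_k)w_{j,1}+\alpha_kn_j\rfloor$ bandits in state $j$. This number is at most $X_j$, and the total is at most $N\sum_jw_{j,1}\le\alpha N$. The drift of $X$ is $f_w(z')+O(1)$, where on class $k$
$$f_w(z')=nQ_k,\qquad Q_k(j,i)=\alpha_kq(i|j,1)+(1-\alpha_k)q(i|j,0).$$
The field $f_w$ on $E$ is Lipschitz and positively homogeneous, and $|f_w(z')-f_{w^*}(z')|\le C|w-w^*||z'|$.

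For $w=w^*$, each $Q_k$ is irreducible by Condition 4.1 c). Along solutions of $\dot z'=f_{w^*}(z')$, the function $\mu_k$ is nonincreasing, since $n_j=0$ at every maximizing coordinate. Suppose it were constant and positive on an interval. Then $n$ would solve $\dot n=nQ_k$ there and become strictly positive, contradicting $\min_jn_j=0$. Hence the origin is asymptotically stable.

Rosier's theorem [16] states that a continuous, positively homogeneous, asymptotically stable field has a homogeneous strict Lyapunov function that is smooth away from the origin. Taking a root, we obtain such a function $V$ of degree one, with $V\asymp|z'|$ and $\nabla V\cdot f_{w^*}\le-cV$. The function $V_N=(V^2+N)^{1/2}$ has a bounded gradient, which is Lipschitz with constant $C/\sqrt N$.

*Choosing the target.* For a large constant $b$, put
$$\psi_l=b\sqrt N\,\Big(1-\chi\Big(\frac{D_l}{b^2\sqrt N}\Big)\Big).$$
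By Condition 4.1 b) there is a unique $w\in w^*+\mathcal T$ with $Fw=0$ and $Sx(w)=\lambda+\psi/N$. Use it as the target. Then $Sz=\psi+Sz'$.

As a function of $D_l$, $\psi_l$ has first derivative $O(1/b)$ and second derivative $O(N^{-1/2})$. It vanishes for $D_l\le2\sqrt N$. Let $\mathcal L$ be the generator. Taylor's formula gives, for large $b$ and then large $N$, with constants independent of $b$,
$$\mathcal LV_N\le-cV_N+\frac Cb\sum_l\psi_l+C\sqrt N,\qquad\mathcal L\sqrt{D_l^2+N}\le-\frac{\psi_l}2+CV_N+C\sqrt N .$$
Both bounds also hold at empty queues.

Put $\Psi=\sum_l\sqrt{D_l^2+N}+aV_N$. Choosing first $a$ and then $b$ large gives
$$\mathcal L\Psi\le-\frac14\sum_l\psi_l-V_N+C_1\sqrt N,$$
with $C_1$ independent of $b$. Take $b\ge4(C_1+1)$. Then $\mathcal L\Psi\le-\sqrt N$ whenever $\Psi/\sqrt N$ exceeds a constant. Since $\Psi$ has bounded jumps, $\mathcal L\Psi^2\le2\Psi\mathcal L\Psi+CN$, and the drift bound follows. The remaining claims hold because $z-z'$ and $N(w-w^*)$ are $O(\sqrt N)$. □

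**Proof of Lemma 5.2.** By (3) and (8), the vector $\tilde e=(\tau^ke_k)_{k=0}^r$ satisfies
$$d\tilde e=\tau^{-1}\mathcal C\,\tilde e\,dt+(0,\tau\,dn_1,\dots,\tau^r\,dn_r).$$
Here $\mathcal C$ is the block companion matrix of $(\zeta+1)^{r+1}$. Each $n_k$ is a linear image of $M^X$ plus a rounding drift of size $O(1)$. Also $|\tilde e(0)|\le C\tau\sqrt N$. Variation of constants and integration by parts give
$$|\tilde e|\le C\tau\sqrt N\log N=o(L).$$
This is the first claim. Under the additional hypothesis, it gives $\xi_k=o(N)$ for $k\le r$.

Put $P=\mathrm{Id}+BSA^{r-1}$, so that $PB=0$ and $z=Pz+B\xi_r$. Suppose $PAy=\zeta y$ and $Sy=0$ with $y\ne0$. Then $w=Hy+GSA^ry$ shows that $\zeta$ is a zero, so $\operatorname{Re}\zeta<0$. By the Hautus criterion [9], this eigenvector condition implies that, for some matrix $\Omega$, all eigenvalues of $PA-\Omega S$ have negative real part.

The process $z^\circ=Pz$ satisfies
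$$dz^\circ=(PA-\Omega S)z^\circ\,dt+\big(\Omega Sz^\circ+PAB\xi_r+O(1)\big)dt+P\,dM^X,$$
and $Sz^\circ=-\xi_1-SB\xi_r=o(N)$. Variation of constants gives $z^\circ=o(N)$, and hence $z=o(N)$. Finally, the sum in (8) is $o(L\tau^{-r-1})=o(N)$, so $U=\Pi^{(r+1)}+o(N)$. □
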